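\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal C\cup\mathcal I}

\title{A short trigonometric proof for the sensitivities of the Pearson correlation coefficient and its p-value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One new observation can move a sample correlation a long way. Harary showed that if the observation is confined to a rectangle, then at most eight explicit points determine the largest possible changes in the Pearson correlation coefficient and its p-value. Both can therefore be computed in linear time, or in constant time from the sample moments. We give a short proof. In suitable angular coordinates $(a,b)$ for the new point, a correlation $r$ is updated to $\frac{1+r}{2}\cos(a-b)-\frac{1-r}{2}\cos(a+b)$. Any point can thus be slid to the boundary along one diagonal without lowering the correlation, and along the other without raising it. The proof needs no classification of critical points, no Hessian, and no separate argument for collinear data.
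\end{abstract}

\section{Introduction}
\label{sec:intro}

The Pearson correlation coefficient (PCC) is the usual summary of linear association, and it is well known to be vulnerable to outliers. When data are still arriving, as in a clinical trial or a price series, one would like to know how far the next observation can move the coefficient and its p-value.

The effect of a single observation has been studied for a long time. Devlin, Gnanadesikan and Kettenring \cite{dgk} analyzed it through the influence function of the PCC. Farnsworth \cite{farnsworth} showed how to place an unconstrained extra point so as to obtain a prescribed correlation. Harary \cite{harary} solved the worst-case problem for a point confined to a rectangle. He showed that the updated PCC attains its extremes at corners or where a regression line meets an edge, deduced a corresponding result for the p-value, and obtained an exact linear-time algorithm \cite[Lemmas 3.3 and 3.6, Theorems 4.1 and 4.2, Corollary 4.3]{harary}.

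Harary's proof is the only earlier one we know, and most of its work goes into reaching the boundary. It computes five first- and second-order partial derivatives, finds the critical set, and splits into two cases. A Hessian determinant rules out an isolated critical point. For collinear data that test is inconclusive, and a line-integral argument is used instead. The result for p-values then invokes the Poincar\'e--Miranda theorem.

We replace the analysis of critical points by a separation of variables. After a tangent substitution, the updated PCC is a function of $a-b$ plus a function of $a+b$, and either term can be changed while the other stays fixed. This reduces the problem to the boundary in a few lines, for all $r\in[-1,1]$ at once. Two steps are retained from \cite{harary} and reproved here: the algebraic update formula, which rests on Welford's recurrence \cite{welford}, and the first-order condition on an edge. The trigonometric identities are classical; their relatives in geometry and statistics are credited in Section~\ref{sec:disc}.

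Section~\ref{sec:prereq} fixes the definitions. Section~\ref{sec:res} locates the extremes, and Section~\ref{sec:algo} deduces the main theorem. The example and remarks in Sections~\ref{sec:ex}--\ref{sec:conc} are not needed for the proof.

\section{Prerequisites}
\label{sec:prereq}

Let $D=\{(x_i,y_i)\}_{i=1}^{n-1}$ be a multiset of points in the feasible region $\F=[\ell_x,u_x]\times[\ell_y,u_y]$. Write $\bar x,\bar y$ for its means and $s_x^2,s_y^2,s_{xy}$ for its variances and covariance, all with divisor $|D|=n-1$. So that its PCC and p-value are defined, we assume $s_x,s_y>0$ and $|D|\ge3$.

\begin{definition}
The PCC of $D$ is $r=s_{xy}/(s_xs_y)\in[-1,1]$. The p-value of a correlation $\rho$ in a sample of size $N$ is
\[
P_N(\rho)=2-2F_{N-2}\left(|\rho|\sqrt{\frac{N-2}{1-\rho^2}}\right),\qquad P_N(\pm1)=0,
\]
where $F_{N-2}$ is Student's distribution function with $N-2$ degrees of freedom. We put $p=P_{n-1}(r)$.
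\end{definition}

We use only that $P_N(\rho)$ is a strictly decreasing function of $|\rho|$ with $P_N(0)=1$.

\begin{definition}
Let $r_n(x,y)$ be the PCC of $D\cup\{(x,y)\}$, and let $p_n=P_n(r_n)$. The primary sensitivities of $D$ within $\F$ are
\[
\Delta_1r=\max_{\F}|r_n-r|,\qquad \Delta_1p=\max_{\F}|p_n-p|.
\]
\end{definition}

The least-squares lines of $y$ on $x$ and of $x$ on $y$ are, respectively,
\[
\mathcal G_x:\ \frac{y-\bar y}{s_y}=r\,\frac{x-\bar x}{s_x},
\qquad\qquad
\mathcal G_y:\ \frac{x-\bar x}{s_x}=r\,\frac{y-\bar y}{s_y}.
\]

\begin{definition}
The set $\mathcal C$ of corner points consists of the four vertices of $\F$. The set $\mathcal I$ of intersection points consists of the points where $\mathcal G_x$ meets a horizontal edge of $\F$ or $\mathcal G_y$ meets a vertical edge.
\end{definition}

Both lines pass through $(\bar x,\bar y)$, which is interior to $\F$ because $s_x,s_y>0$. Each edge therefore contributes at most one intersection point, and $|\K|\le8$.

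\section{Primary sensitivity}
\label{sec:res}

Describe the new point $(x,y)$ by the angles $a,b\in(-\pi/2,\pi/2)$ with
\[
\tan a=\frac{x-\bar x}{\sqrt n\,s_x},\qquad \tan b=\frac{y-\bar y}{\sqrt n\,s_y}.
\]
Each angle is a continuous, strictly increasing function of one coordinate, so $\F$ is still a rectangle in the coordinates $(a,b)$, with the same edges and corners. Note that $|a\pm b|<\pi$.

\begin{proposition}
The updated PCC is
\begin{equation}
\label{eq:key}
r_n=r\cos a\cos b+\sin a\sin b=\frac{1+r}{2}\cos(a-b)-\frac{1-r}{2}\cos(a+b).
\end{equation}
\end{proposition}

\begin{proof}
Translate so that $\bar x=\bar y=0$. The covariance of $D\cup\{(x,y)\}$ is
\[
\frac{(n-1)s_{xy}+xy}{n}-\frac xn\cdot\frac yn=\frac{n-1}{n}\,s_xs_y\,(r+\tan a\tan b).
\]
In the same way, its variances are $\frac{n-1}{n}s_x^2(1+\tan^2a)$ and $\frac{n-1}{n}s_y^2(1+\tan^2b)$. Hence
\begin{equation}
\label{eq:update}
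r_n=\frac{r+\tan a\tan b}{\sqrt{(1+\tan^2a)(1+\tan^2b)}}.
\end{equation}
The denominator is $1/(\cos a\cos b)$, which gives the first equality. The second follows by expanding $\cos(a\pm b)$.
\end{proof}

\begin{lemma}
\label{lem:r}
The maximum and the minimum of $r_n$ over $\F$ are attained on $\K$. If $|r|<1$, they are attained nowhere else.
\end{lemma}

\begin{proof}
Both extremes exist by compactness. Slide any interior point $(a,b)$ to the boundary along $\pm(1,1)$, with the sign chosen so that $|a+b|$ grows. Then $a-b$ stays fixed, while $\cos(a+b)$ strictly decreases because $|a+b|<\pi$. By \eqref{eq:key}, $r_n$ does not decrease. Likewise, sliding along $\pm(1,-1)$ so that $|a-b|$ grows keeps $a+b$ fixed, and $r_n$ does not increase. Thus both extremes are attained on the boundary. If $|r|<1$, both slides change $r_n$ strictly, so the extremes are attained only there.

Now take an extremal boundary point that is not a corner. By symmetry, suppose it lies on a horizontal edge. Then
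\[
0=\frac{\partial r_n}{\partial a}=\cos a\cos b\,(\tan b-r\tan a).
\]
Since $\tan b=r\tan a$ is the equation of $\mathcal G_x$, the point belongs to $\mathcal I$.
\end{proof}

The condition $|r|<1$ in the second assertion is necessary. If $r=\pm1$, every feasible point on the line through the data gives $r_n=r$ and is extremal.

\begin{lemma}
\label{lem:p}
Let $m=\min_{\F}r_n$ and $M=\max_{\F}r_n$.
\begin{itemize}
\item[(I)] If $m\le0\le M$, then $\max_{\F}p_n=1$. Otherwise the maximum of $p_n$ is attained on $\K$.
\item[(II)] The minimum of $p_n$ is attained on $\K$.
\end{itemize}
If $|r|<1$, ``attained on'' may be replaced by ``attained only on'' in both places.
\end{lemma}

\begin{proof}
By the intermediate value theorem, $r_n(\F)=[m,M]$. On this interval, $|\rho|$ can be largest only at an endpoint. It is smallest at $0$ if the interval contains $0$, and otherwise only at an endpoint. Since $P_n(\rho)$ strictly decreases with $|\rho|$ and $P_n(0)=1$, the claims follow from Lemma~\ref{lem:r}.
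\end{proof}

\section{Main algorithm}
\label{sec:algo}

Algorithm~\ref{alg} is Harary's procedure in our notation.\footnote{We have repaired misprints in \cite[Algorithm 1]{harary}: the slopes in line 3, the first intercept in line 4, a missing factor of the old correlation in line 12, and the sample size in line 14. Our definition of $\mathcal I$ also covers $r=0$, where the slopes cannot be inverted and $\mathcal I$ is empty.} It evaluates no trigonometric functions, since \eqref{eq:update} involves only the standardized coordinates $\tan a$ and $\tan b$.

\begin{algorithm}[ht]
\caption{The primary sensitivities of $D$ within $\F$.}
\label{alg}
\begin{algorithmic}[1]
\State Compute $|D|,\ \bar x,\ \bar y,\ s_x,\ s_y,\ s_{xy}$
\State $n\gets|D|+1$, \quad $r\gets s_{xy}/(s_xs_y)$, \quad $p\gets P_{n-1}(r)$
\State Form $\K$, solving one linear equation for each edge of $\F$
\State $R\gets\{r_n(x,y):(x,y)\in\K\}$, using \eqref{eq:update}
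\State $Q\gets\{P_n(\rho):\rho\in R\}$
\State \textbf{if} $\min R\le0\le\max R$ \textbf{then} $Q\gets Q\cup\{1\}$
\State \Return $\max_{\rho\in R}|\rho-r|$, \ $\max_{q\in Q}|q-p|$
\end{algorithmic}
\end{algorithm}

As in \cite{harary}, an arithmetic operation, a square root, or an evaluation of Student's distribution function has unit cost.

\begin{theorem}[Harary]
Algorithm~\ref{alg} returns $\Delta_1r$ and $\Delta_1p$. It takes $O(n)$ time, and $O(1)$ time if the quantities in line 1 are given.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:r}, $R$ is a subset of $r_n(\F)$ containing its least and greatest elements. By Lemma~\ref{lem:p}, the same holds for $Q$ and $p_n(\F)$. The distance from a fixed number is maximized at the least or the greatest element, so the output is correct. Line 1 needs one pass over $D$ to sum $x_i,y_i,x_i^2,y_i^2$ and $x_iy_i$. The other lines handle at most eight points.
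\end{proof}

\section{Example}
\label{sec:ex}

Let $D$ consist of three copies each of $(1,1)$ and $(-1,-1)$ and one copy each of $(1,-1)$ and $(-1,1)$. Let $\F=[-1,3]\times[-1,1]$. Then $n=9$, $\bar x=\bar y=0$, $s_x=s_y=1$, $r=1/2$ and $\mathcal I=\{(2,1)\}$. Formula \eqref{eq:update} gives the following values, to three decimals.
\begin{center}
\begin{tabular}{@{}lccccc@{}}
\toprule
New point & $(3,-1)$ & $(-1,1)$ & $(-1,-1)$ & $(3,1)$ & $(2,1)$\\ \midrule
$r_n$ & $0.112$ & $0.350$ & $0.550$ & $0.559$ & $0.570$\\ \bottomrule
\end{tabular}
\end{center}
Thus $\Delta_1r\approx0.388$. The largest correlation and the smallest p-value occur at the intersection point, so $\mathcal I$ cannot be omitted from either lemma.

\section{Discussion}
\label{sec:disc}

Both forms of \eqref{eq:key} have classical relatives. The first is the spherical law of cosines: $r_n$ is the cosine of the distance between points at latitudes $a$ and $b$ on two meridians separated by the angle $\arccos r$. Lemma~\ref{lem:r} thus describes the nearest and farthest pairs of points on two meridian arcs. The same form is also Yule's partial correlation formula \cite{yule}, with the indicator of the new observation as the third variable. The second form can be rewritten as
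\[
r_n-r=(1-r)\sin^2\frac{a+b}{2}-(1+r)\sin^2\frac{a-b}{2}.
\]
This is an exact finite-sample counterpart of the influence function studied in \cite{dgk}, which in standardized variables is $XY-\frac r2(X^2+Y^2)=\frac{1-r}{4}(X+Y)^2-\frac{1+r}{4}(X-Y)^2$.

The slides in Lemma~\ref{lem:r} reach the boundary of any compact feasible region. This yields a version for polygons, as anticipated in \cite[Section 6]{harary}. Along an edge, $\xi=\tan a$ and $\eta=\tan b$ are affine functions of a parameter, and the derivative of \eqref{eq:update} is a positive multiple of
\[
\xi'(\eta-r\xi)(1+\eta^2)+\eta'(\xi-r\eta)(1+\xi^2).
\]
This polynomial has degree at most three. Either it has at most three roots, or $r_n$ is constant on the edge and the endpoints suffice. For a polygon with $h$ edges, the extremes of $r_n$ are therefore found among at most $4h$ points.

\section{Conclusion}
\label{sec:conc}

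In angular coordinates, the updated PCC is a weighted difference of two cosines. Two diagonal slides and one first derivative then give Harary's eight candidate points, from which the result for p-values and the algorithm follow directly.

\end{document}
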